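# When Features Stop Helping: Minimax Regret for Adversarial Generalized Linear Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized linear dueling bandits, $d$-dimensional features remove the polynomial dependence of the regret on the number of items $K$ if the parameter is fixed or the link is linear. We study the remaining case: a nonlinear link and a parameter that changes every round. For the logistic link, features give essentially no worst-case benefit. Once $d\ge(\log K)^{6+o(1)}$, the minimax Borda regret is $\tilde\Theta(\min\{T,K^{1/3}T^{2/3}\})$, the rate without features. This holds even if every win probability lies in $[0.49,0.51]$, every round follows a Bradley–Terry model, and the parameters are i.i.d. For ordinary adversarial logistic bandits, the corresponding rate is $\Theta(\min\{T,\sqrt{KT}\})$. Regret can therefore stay linear for $\exp(d^{\Omega(1)})$ rounds. For every nonlinear Lipschitz link, we also characterize the number of rounds needed for small average regret, up to polynomial changes in that number and in $d$. It is polynomial in $d$ if and only if the link is a polynomial.

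## 1 Introduction

A dueling bandit learner picks two items per round and sees which one wins. When preferences are not transitive, a natural target is the Borda winner, the item most likely to beat a uniformly random opponent. With $K$ unstructured items, the optimal Borda regret is $\tilde\Theta(K^{1/3}T^{2/3})$ (Saha et al., 2021), which is of little use when $K$ is large.

Wu et al. (2023) addressed this by modelling the probability that $i$ beats $j$ as $\mu(\langle\phi_{i,j},\theta\rangle)$, with known features $\phi_{i,j}\in\mathbb R^d$. They obtained regret of order $(d\log K)^{1/3}T^{2/3}$, up to logarithms and regularity constants, in two settings. In the first, $\theta$ is fixed and $\mu$ is general. In the second, $\theta_t$ is adversarial and $\mu$ is linear.

Neither setting covers a stream of users who each follow a logistic model with their own parameter. That case is a main reason to care about the Borda winner, since standard preference learning aggregates heterogeneous users by Borda count (Siththaranjan et al., 2024). The same gap exists for ordinary bandits, between stochastic generalized linear bandits and adversarial linear bandits.

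On a short interval the logistic function is almost linear, so one might expect the linear guarantee to survive. We show that it does not. Our contributions are as follows.

- We determine the minimax regret for the logistic and probit links whenever $d\ge\mathrm{polylog}(K)$, for every horizon and every fixed bound on the scores (Theorem 4.2). It equals the rate without features, up to a constant for reward feedback and up to $(\log K)^{1/3}$ for Borda regret.
- We give an algorithm for an arbitrary Lipschitz link (Theorem 5.1). Together with the lower bound, it shows that the polynomial approximation errors of the link determine how long learning takes (Theorem 5.2).
- We show that finding an approximate von Neumann winner of a population of Bradley–Terry users also takes $\Omega(K)$ comparisons in dimension $\mathrm{polylog}(K)$. On the positive side, $O(\log d)$ repeated comparisons per round give small average Borda regret in $\mathrm{poly}(d)$ rounds (Appendix A).

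**Notation.** We write $[K]=\{1,\dots,K\}$, and $\|\nu\|$ for the total mass of a signed measure. Unless stated otherwise, $c,C>0$ depend only on the link and on the score bound $S$ defined below. They may change from line to line, and never depend on $d$, $K$ or $T$. A tilde on asymptotic notation hides logarithmic factors.

## 2 Related Work

**Linear and Generalized Linear Bandits.** Adversarial linear bandits with bounded rewards admit $\tilde O(d\sqrt T)$ regret on every action set (Bubeck et al., 2012). The same holds for stochastic generalized linear bandits when the slope of the link is bounded above and below (Filippi et al., 2010; Russo and Van Roy, 2013). Logistic bandits can be hard when the link saturates (Dong et al., 2019). Our instances have no saturation.

**Adversarial Bandits with Nonlinear Rewards.** The closest work is Chen et al. (2021). For actions that are $k$-subsets of $d$ coordinates and a non-polynomial link, they prove the rate $\Theta_{\mu,k}(\min\{T,\sqrt{d^kT}\})$. The distinction between polynomial and non-polynomial links originates there. Their constant depends on $k$ in an unquantified way, so their bound gives no superpolynomial hardness at a fixed accuracy. Our constants stay fixed while the number of actions grows to $\exp(d^{\Omega(1)})$.

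Foster et al. (2022) relate adversarial regret to a complexity measure of the convex hull of the model class. Like both of these works, we use i.i.d. mixtures as adversaries. Near-optimal bounds are also known for adversarial kernel bandits (Iwazaki, 2026; Zhang et al., 2026), under a norm bound in the kernel space.

**Misspecified Linear Models.** Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal vectors to show that a small, *arbitrary* model error can hide the best of exponentially many arms. We start from their idea. Our model is exactly specified, however, so the error that hides the best item must be built from the link itself. That is the main new step. Our algorithm uses the optimal-design error bound of Lattimore et al. (2020).

**Dueling Bandits.** The division into good items and informative bad items, which produces the exponent $2/3$, comes from Saha et al. (2021) and Wu et al. (2023). Dudík et al. (2015) introduced the von Neumann winner for dueling bandits. Aiyer and Shao (2026) study repeated comparisons for ranking with heterogeneous users.

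## 3 Backgrounds and Preliminaries

### 3.1 Problem Setting

There are $K\ge2$ items with known features $\phi_{i,j}=-\phi_{j,i}\in\mathbb R^d$. An oblivious adversary chooses $\theta_1,\dots,\theta_T$. In round $t$ the learner picks $(i_t,j_t)$ and observes $r_t\sim\mathrm{Bernoulli}(\mu(\langle\phi_{i_t,j_t},\theta_t\rangle))$. The Borda score and the regret are

$$B_t(i)=\frac1K\sum_{j=1}^K\mu(\langle\phi_{i,j},\theta_t\rangle),\qquad \mathrm{Regret}(T)=\max_i\sum_{t=1}^T\big(2B_t(i)-B_t(i_t)-B_t(j_t)\big).$$

Let $\mathcal R(d,K,T)$ be the minimax expected regret for the worst choice of features.

We also consider *reward feedback*. Here arm $i$ has a feature $x_i$ and a Bernoulli reward with mean $\mu(\langle x_i,\theta_t\rangle)$, and regret is measured against the best fixed arm. Its minimax value is $\mathcal R^\circ(d,K,T)$.

### 3.2 Assumptions

**Assumption 3.1.** Every $\theta_t$ is *admissible*: $|\langle\phi_{i,j},\theta_t\rangle|\le S$ for all $i,j$. With reward feedback, $|\langle x_i,\theta_t\rangle|\le S$ for all $i$.

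This is the usual normalization for adversarial linear bandits. It is also the only constraint on $\theta_t$ in the adversarial model of Wu et al. (2023). For the logistic link with $S=0.04$, it forces all probabilities into $[0.49,0.51]$.

**Assumption 3.2.** The known link $\mu:[-S,S]\to[0,1]$ is nondecreasing and Lipschitz, and $\mu(z)+\mu(-z)=1$.

Put $\psi=\mu-\frac12$, an odd function. The link enters our results through

$$E_k=\min_{\deg P\le k}\ \max_{|z|\le S}|\mu(z)-P(z)|.$$

Replacing $\mu(z)$ by $\mu(Sz)$ leaves $E_k$ unchanged. We therefore take $S=1$ in constructions and proofs, and write $L$ for the resulting Lipschitz constant.

## 4 The Hardness Result

We want a distribution over parameters that favors one item $v$ by a constant, while comparisons between other items reveal almost nothing about $v$.

Take a set $\mathcal U\subset\{\pm1\}^m$ with $|\langle u,v\rangle|\le\eta m$ for all distinct $u,v\in\mathcal U$. Let $x_u$ list the multilinear monomials of degree at most two in $u$, including the constant. Fix $v\in\mathcal U$ and put $z(u)=\langle u,v\rangle/m$.

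The score $z$ equals $1$ at $v$ and is at most $\eta$ in size elsewhere. These small values reveal $v$, so they must be cancelled. For $s\in[m]$, define

$$w_s(u)=\frac{1-u_sv_s}{2}\cdot\frac{z(u)}{\eta}.\tag{1}$$

This function is linear in $x_u$. It magnifies the small values by $1/\eta$. Yet $|w_s|\le1$ on all of $\mathcal U$, because the first factor vanishes at $v$. That factor takes values in $\{0,1\}$ and averages to $(1-z)/2$ over $s$. Hence

$$z-\sum_{l=1}^k 2\eta^l\cdot\frac1m\sum_{s=1}^m w_s^l\;=\;z-\sum_{l=1}^k(1-z)z^l\;=\;z^{k+1}.\tag{2}$$

The right side is exponentially close to the indicator of $v$.

Lemma B.1 shows that a signed mixture of links, of mass at most $A^l$, reproduces $w^l$ very accurately. Taking $\eta=1/(2A)$ makes the total mass in (2) a constant, independent of $k$. Negative weights are available to the adversary because $\psi$ is odd.

The good items are the vectors $x_u$, the bad items have $x=0$, and $\phi_{i,j}=x_i-x_j$. We choose the mixtures so that any two good items tie on average. The learner must then search for $v$ one item at a time, using costly duels against bad items.

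**Theorem 4.1.** *Suppose $\mu$ is not affine. Let $k\ge1$ and $h\ge2$ be integers, and let $D\ge1$ satisfy $E_l\ge D^{-l}$ for $l=1,\dots,k$. If*

$$24\le K\le h^k\qquad\text{and}\qquad d\ge Ck^6h^4D^4\log^4(2kD)\log^2h,$$

*then for every $T$,*

$$\mathcal R(d,K,T)\ge c\min\{T,K^{1/3}T^{2/3}\},\qquad \mathcal R^\circ(d,K,T)\ge c\min\{T,\sqrt{KT}\}.$$

*The hard instances have i.i.d. parameters, and the dueling features have the form $\phi_{i,j}=x_i-x_j$.*

For the two standard links, this settles the minimax regret.

**Theorem 4.2.** *Let $\mu$ be the logistic link and fix any $S>0$. If $K\ge24$ and $d\ge C(\log K)^6(\log\log K)^4$, then for every $T$,*

$$c\min\{T,K^{1/3}T^{2/3}\}\le\mathcal R(d,K,T)\le C\min\{T,(K\log K)^{1/3}T^{2/3}\},$$

$$c\min\{T,\sqrt{KT}\}\le\mathcal R^\circ(d,K,T)\le C\min\{T,\sqrt{KT}\}.$$

*The same holds for the probit link with $(\log K)^8$ in place of $(\log K)^6$.*

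Both upper bounds are attained by algorithms that ignore the features. Taking $K$ as large as the theorem allows, logistic regret is at least $cT$ for $\exp(\tilde\Omega(d^{1/6}))$ rounds. In particular, no bound of the form $\mathrm{poly}(d,\log K)\,T^{1-a}$ holds for any $a>0$.

**Remark 4.3 (Euclidean Norms).** Our instances can be scaled so that $\|\phi_{i,j}\|_2\le1$ and $\|\theta_t\|_2\le2S\sqrt d$. The stochastic hard instance of Wu et al. (2023) has parameter norm of the same order. We make no claim under a dimension-free bound on $\|\theta_t\|_2$.

## 5 Adversarial Generalized Linear Dueling Bandit

### 5.1 Algorithm Description

The algorithm approximates the link by a polynomial and treats the result as a linear model in lifted features.

Fix $\alpha\in(0,1]$. On the span of the features, use the norm $\sup_\theta|\langle x,\theta\rangle|$, with the supremum over admissible $\theta$. Let $\mathcal X$ be a maximal $\alpha$-separated set of features. A volume argument gives $|\mathcal X|\le(3/\alpha)^d$, so

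$$\log|\mathcal X|\le\Lambda:=\min\{2\log K,\ d\log(3/\alpha)\}.$$

Round each $\phi_{i,j}$ to a nearest point of $\mathcal X$. Let $\mathbf m^{(i)}$ be the distribution of the rounded $\phi_{i,j}$ for uniform $j$, and let $\mathcal M$ be the convex hull of these distributions. Write $\Pi$ for relative-entropy projection onto $\mathcal M$.

Let $\Phi:\mathcal X\to\mathbb R^n$ be a lifting map. The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) gives a distribution $\pi$ on $\mathcal X$ with

$$\max_{x\in\mathcal X}\Phi(x)^\top V^{-1}\Phi(x)\le n,\qquad V=\sum_x\pi(x)\Phi(x)\Phi(x)^\top,\tag{3}$$

where the inverse is taken on the span of $\Phi(\mathcal X)$.

**Algorithm 1.** The inputs are an exploration rate $\gamma$ and a learning rate $\lambda$. Set $\mathbf m_1=\Pi(\text{uniform})$. In each round $t$:

1. Write $\mathbf m_t=\sum_iq_t(i)\mathbf m^{(i)}$ for a distribution $q_t$ on $[K]$.
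2. With probability $1-\gamma$, draw $i\sim q_t$, play $(i,i)$, and set $\hat f_t=0$.
3. Otherwise draw $x_t\sim\pi$ and play a pair whose feature is $x_t$. Set $Y_t=r_t-\frac12$ and $\hat f_t(x)=\gamma^{-1}\Phi(x)^\top V^{-1}\Phi(x_t)Y_t$.
4. Update $\mathbf m_{t+1}=\Pi(\mathbf m_te^{\lambda\hat f_t})$.

For reward feedback, $\mathbf m^{(i)}$ is the point mass at the rounded $x_i$, and the learner plays single arms.

### 5.2 Upper Bounds

**Theorem 5.1.** *Let $\Phi$ list the $n=\binom{d+k}{k}$ monomials of degree at most $k$. For suitable $\gamma$ and $\lambda$, and either type of feedback, Algorithm 1 has expected regret at most*

$$C\Big[(n\Lambda)^{1/3}T^{2/3}+(\sqrt n\,E_k+\alpha)T\Big].$$

*If $\Phi$ is the one-hot map on $\mathcal X$, the bound holds with $n=(3/\alpha)^d$ and $E_k$ replaced by $0$.*

For a polynomial link of degree $p$, taking $\alpha=1/T$ gives regret $\tilde O(d^{(p+1)/3}T^{2/3})$.

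The factor $\sqrt n$ forces the degree up until $E_k$ falls below $d^{-\Theta(k)}$. The next theorem shows that no algorithm avoids this requirement. For an integer $D\ge2$, define

$$k(D)=\min\big(\{k\ge1:E_k<D^{-k}\}\cup\{D\}\big),\qquad N(D)=D^{k(D)}.$$

Let $T_\varepsilon(d)$ be the least $T$ for which $\sup_K\mathcal R(d,K,T)\le\varepsilon T$.

**Theorem 5.2.** *For every non-affine link there is $\varepsilon_0>0$ such that, for every fixed $0<\varepsilon\le\varepsilon_0$ and all large $d$,*

$$N\big(\lfloor d^{1/15}\rfloor\big)^{1/2}\ \le\ T_\varepsilon(d)\ \le\ N(d)^2.$$

*The same holds for reward feedback.*

**Corollary 5.3.** *In the setting of Theorem 5.2:*

1. *$T_\varepsilon(d)=d^{O(1)}$ if and only if $\mu$ is a polynomial.*
2. *$T_\varepsilon(d)=\exp(d^{\Theta(1)})$ if and only if $E_k\ge(2k)^{-Ck}$ for some $C$ and all $k\ge1$.*
3. *If $E_k=\exp(-\Theta(k^{1+1/p}))$ with $p>0$, then $T_\varepsilon(d)=\exp(\Theta(\log^{p+1}d))$.*

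**Remark 5.4 (The Dimension Threshold).** The one-hot map gives $T_\varepsilon(d)\le e^{O(d)}$ for fixed $\varepsilon$. So the conclusion of Theorem 4.2 at $T=K$ requires $d=\Omega(\log K)$. The dimension at which features stop helping is therefore $(\log K)^{\Theta(1)}$.

## 6 Conclusion and Future Work

With a logistic link and a changing parameter, features of polylogarithmic dimension leave the worst-case regret at its feature-free rate. Among Lipschitz links, only polynomials allow learning in polynomially many rounds.

We have not determined the exact exponent of the threshold. For the logistic link, $\log T_\varepsilon(d)$ lies between $\tilde\Omega(d^{1/6})$ and $O(d)$. We also leave open whether a constant number of comparisons per round restores polynomial learning.

## A Additional Results and Discussion

### A.1 The von Neumann Winner

Suppose the $\theta_t$ are i.i.d., so that each comparison is answered by a fresh user. A distribution $q$ on items is an *$\varepsilon$-von Neumann winner* if no item beats a draw from $q$ with probability above $\frac12+\varepsilon$.

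**Theorem A.1.** *Under the conditions of Theorem 4.1, finding a $c$-von Neumann winner with probability $2/3$ requires $\Omega(K)$ comparisons, even when $\phi_{i,j}=x_i-x_j$.*

### A.2 Repeated Comparisons

**Theorem A.2.** *Fix the logistic link, $S$ and $\varepsilon>0$. Suppose that in each round the learner sees $Q$ independent outcomes of its chosen duel under the same $\theta_t$. For some $Q=O(\log d)$, average regret at most $\varepsilon$ is attainable in $d^{O(1)}$ rounds, for every $K$. The hidden constants depend on $S$ and $\varepsilon$.*

The proofs are in Appendices B.5 and C.3.

## B Omitted Proofs in Section 4

Call a signed measure $\nu$ on $\{(a,b):|a|+|b|\le1,\ |b|\le\frac12\}$ *balanced* if its marginal in $b$ is zero. For $|w|\le1$, put

$$g_\nu(w)=\int\psi(a+bw)\,d\nu(a,b).$$

### B.1 Building Monomials from the Link

We use V. Markov's coefficient inequality (see Natanson, 1964). If $\deg P\le k$ and $|P|\le1$ on $[-1,1]$, then $|P^{(l)}(0)|$ is at most the larger of the corresponding values for the Chebyshev polynomials of degrees $k$ and $k-1$. In particular,

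$$|P^{(l)}(0)|\le k^l.\tag{4}$$

**Lemma B.1.** *Let $1\le l\le k$, $h\ge2$, $D\ge1$ and $E_l\ge D^{-l}$. Put $A=CkhD\log(2kD)$ for a large enough $C$. There is a balanced $\nu_l$ with*

$$\|\nu_l\|\le A^l,\qquad \max_{|w|\le1}|g_{\nu_l}(w)-w^l|\le A^lh^{-k}.$$

*Proof.* We find a smoothed copy of $\psi$ with a large $l$-th derivative, and then isolate its $l$-th Taylor term. The first two steps use standard tools of approximation theory.

**Step 1: a smooth kernel that reproduces polynomials.** Let $M=2(k+3)$. Let $\beta$ be the density of a sum of $k+3$ independent uniform variables on $[-1/M,1/M]$. Then $\beta\in C^{k+1}$ is supported on $[-\frac12,\frac12]$. The derivative of each uniform density is a measure of mass $M$, so $\|\beta^{(j)}\|_1\le M^j$ for $j\le k+1$.

Put $F(\omega)=\int e^{\omega a}\beta(a)\,da$. For complex $|\omega|\le1$ we have $|F(\omega)-1|\le e^{1/2}-1<0.65$. For $|y|\le1$, expand

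$$e^{y\omega}/F(\omega)=\sum_{j\ge0}c_j(y)\omega^j.$$

Each $c_j$ is a polynomial of degree at most $j$, and $|c_j(y)|\le8$ by Cauchy's estimate. Define

$$H_y=\sum_{j=0}^l(-1)^jc_j(y)\beta^{(j)}.$$

Integration by parts gives $\int e^{\omega a}H_y(a)\,da=e^{y\omega}+O(\omega^{l+1})$. Hence $\int PH_y=P(y)$ whenever $\deg P\le l$. Also,

$$\|H_y^{(i)}\|_1\le16M^{l+i}\qquad\text{for }l+i\le k+1.\tag{5}$$

**Step 2: a location and a scale.** For $0<\tau\le1$, let

$$P_\tau(y)=\int\psi\big(y+\tau(a-y)\big)H_y(a)\,da.$$

The function $P_1$ is a polynomial of degree at most $l$. So some $y\in[-1,1]$ has $|\psi(y)-P_1(y)|\ge E_l$. Fix this $y$.

By (5) and the Lipschitz property, $|\psi(y)-P_\tau(y)|\le24LM^l\tau$. This is at most $E_l/2$ at $\tau=2^{-J}$, where

$$J=\big\lceil\log_2(48LM^l/E_l)\big\rceil\le Cl\log(2kD).$$

Telescoping over dyadic scales gives a $\tau\le1$ with

$$|P_\tau(y)-P_{\tau/2}(y)|\ge E_l/(2J).\tag{6}$$

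Write $\tilde\psi(a)=\psi(y+\tau(a-y))$ and $\chi(a)=H_y(a)-2H_y(2a-y)$. A change of variables shows that the difference in (6) equals $\int\tilde\psi\chi$. The function $\chi$ is supported on $[-\frac34,\frac34]$. It annihilates every polynomial $P$ of degree at most $l$, since each of its two terms integrates $P$ to $P(y)$.

**Step 3: the smoothed link.** Let $\Psi$ be the $l$-fold antiderivative of $\chi$, taken from $-\infty$. The vanishing moments of $\chi$ imply that $\Psi$ is supported on $[-\frac34,\frac34]$ and that $\int\Psi=0$.

The function $\chi$ is a combination of derivatives of orders $0,\dots,l$ of two probability densities on $[-1,1]$, with coefficients at most $8$ in size. The $i$-fold antiderivative of such a density has $L^1[-1,1]$ norm at most $2^i/i!$. Hence $\|\Psi\|_1\le16e^2\le120$.

For $|t|\le\frac14$, define

$$G(t)=\int\tilde\psi(a+t)\Psi(a)\,da=\int\tilde\psi(a)\Psi(a-t)\,da.$$

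By (6), $|G^{(l)}(0)|\ge E_l/(2J)$. By (5), $|\psi|\le\frac12$ and $2M\le8(k+1)$,

$$\frac{|G^{(k+1)}(t)|}{(k+1)!}\le\frac{\|\chi^{(k+1-l)}\|_1}{2\,(k+1)!}\le\frac{8(2M)^{k+1}}{(k+1)!}\le8\cdot22^{k+1}.\tag{7}$$

**Step 4: isolating one Taylor term.** By (4) and the Hahn–Banach theorem, there is a signed measure $\xi$ on $[-1,1]$ with $\|\xi\|\le k^l$ and $\int P\,d\xi=P^{(l)}(0)$ whenever $\deg P\le k$.

Let $\rho=1/(22h)$ and $|w|\le1$. By (7), the function $b\mapsto G(\rho bw)$ is within $8h^{-k-1}$ of its degree-$k$ Taylor polynomial on $[-1,1]$. Therefore

$$\left|\frac{\int G(\rho bw)\,d\xi(b)}{\rho^lG^{(l)}(0)}-w^l\right|\le16J(22khD)^lh^{-k-1}.$$

The fraction equals $g_{\nu_l}(w)$, where $\nu_l$ is the image of $\Psi(a)\,da\,d\xi(b)/(\rho^lG^{(l)}(0))$ under

$$(a,b)\mapsto\big(y+\tau(a-y),\ \tau\rho b\big).$$

The two coordinates have size at most $1-\tau/4$ and $\tau/4$, so $\nu_l$ has the required support. It is balanced because $\int\Psi=0$. Its mass is at most $240J(22khD)^l$, which is at most $A^l$ by the bound on $J$. The error bound follows from the same inequality. ∎

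### B.2 Hiding One Item

**Lemma B.2.** *Let $\mu,k,h,D,d$ be as in Theorem 4.1, and let $2\le n\le h^k$. There are $n$ vectors $\{x_u\}_{u\in\mathcal U}$ in $\mathbb R^d$, each with first coordinate $1$, and signed measures $\{\sigma_v\}_{v\in\mathcal U}$ on $\mathbb R^d$, such that for all $u,u',v\in\mathcal U$:*

1. *$\|\sigma_v\|\le C_0$, where $C_0$ depends only on the link.*
2. *On the support of $\sigma_v$, both $|\langle x_u,\theta\rangle|$ and $|\langle x_u-x_{u'},\theta\rangle|$ are at most $1$.*
3. *$\int\psi(\langle x_u-x_{u'},\theta\rangle)\,d\sigma_v(\theta)=0$.*
4. *The function $f_v(u)=\int\psi(\langle x_u,\theta\rangle)\,d\sigma_v(\theta)$ satisfies $|f_v(u)-\mathbf 1\{u=v\}|\le3/n$.*

*Proof.* We first find a balanced $\nu_0$, depending only on the link, with $g_{\nu_0}(\pm1)=\pm1$.

There are $b\in(0,\frac12]$ and $|a|,|a'|\le1-b$ such that

$$\psi(a+b)-\psi(a-b)\ne\psi(a'+b)-\psi(a'-b).$$

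Otherwise, comparing adjacent intervals would show that $\psi$ preserves midpoints, and so is affine. The measure with weight $+1$ at $(a,b),(a',-b)$ and weight $-1$ at $(a',b),(a,-b)$ is balanced. Its function $g$ is odd and nonzero at $1$. Dividing the measure by $g(1)$ gives $\nu_0$.

Next take $A$ from Lemma B.1, and set $\eta=1/(2A)$ and $m=\lceil4k\log h/\eta^2\rceil$. Draw $n$ uniform vectors from $\{\pm1\}^m$. By Hoeffding's inequality, some pair has $|\langle u,v\rangle|>\eta m$ with probability at most $n(n-1)e^{-m\eta^2/2}<1$. So a set $\mathcal U$ as in Section 4 exists. Its vectors $x_u$ have at most $m^2\le d$ coordinates, and we pad them with zeros.

Let $w$ be a polynomial of degree at most two with $|w|\le1$ on $\mathcal U$. For each $(a,b)$, let $\theta$ be the coefficient vector of the multilinear form of $a+bw$, so that $\langle x_u,\theta\rangle=a+bw(u)$. For a balanced $\nu$, let $\nu[w]$ be its image under $(a,b)\mapsto\theta$. Since

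$$\langle x_u-x_{u'},\theta\rangle=b\big(w(u)-w(u')\big)$$

does not depend on $a$, the measure $\nu[w]$ has properties 2 and 3.

With $w_s$ from (1), define

$$\sigma_v=\frac1m\sum_{s=1}^m\Big(\nu_0[u\mapsto u_sv_s]-\sum_{l=1}^k2\eta^l\,\nu_l[w_s]\Big).$$

Properties 2 and 3 are inherited. Property 1 holds because $\|\sigma_v\|\le\|\nu_0\|+2\sum_{l\ge1}2^{-l}$.

The first term contributes exactly $z(u)$ to $f_v(u)$. Lemma B.1 and identity (2) then give $|f_v(u)-z(u)^{k+1}|\le2h^{-k}$. Finally, $z(v)=1$, and $|z(u)|\le\eta\le1/h$ for $u\ne v$. This proves property 4. ∎

By Parseval's identity on the cube, the coefficient vector of $w_s$ has norm at most $1/(\eta\sqrt m)\le1$. So every parameter above has norm at most $1$. Also $\|x_u\|_2\le m\le\sqrt d$. Dividing the features by $2m$ and multiplying the parameters by $2m$ gives Remark 4.3.

### B.3 Proof of Theorem 4.1

Apply Lemma B.2 with $n=\lfloor K/2\rfloor\ge12$. The good items are the $x_u$. The other $K-n$ items are bad and have $x=0$. Put $\phi_{i,j}=x_i-x_j$.

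Let $\delta=\psi(1)/2\le\frac14$. It is positive because $\psi$ is odd, nondecreasing and not identically zero. Set

$$\Delta_0=\min\Big\{\frac1{2C_0},\frac\delta4\Big\},\qquad\Delta=\min\big\{\Delta_0,(n/T)^{1/3}\big\}.$$

In environment $v\in\mathcal U$, each $\theta_t$ is drawn independently as follows.

- With probability $\frac12$, it is the first basis vector $e_1$.
- With probability $\Delta\|\sigma_v\|$, draw $\theta$ from $|\sigma_v|/\|\sigma_v\|$ and multiply it by the sign of $\sigma_v$ at $\theta$.
- Otherwise it is $0$.

Environment $0$ uses $\theta_t=0$ in the second case too. All these parameters are admissible.

The feedback has the law of a stochastic dueling bandit with the averaged probabilities. The expected adversarial regret is at least the regret in that averaged problem, since an expected maximum is at least the maximum of the expectations.

In the averaged problem, two items of the same type tie, by property 3. Since $\psi$ is odd, good item $u$ beats a bad item with probability

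$$\tfrac12+\delta+\Delta f_v(u)\in\big[\tfrac12,\tfrac56\big]$$

in environment $v$, and with probability $\frac12+\delta$ in environment $0$. In environment $0$, every bad item therefore has Borda gap $\delta$. In environment $v$, every item other than $v$ has gap at least $\Delta/4$. Indeed, at least half of the items are bad, $f_v(v)-f_v(u)\ge\frac12$ for $u\ne v$, and every bad item scores below every good item.

Let $\mathbb P_v$ be the law of the interaction in environment $v$, and let $Z$ count the rounds that use a bad item. For each $u$, property 4 gives $\frac1n\sum_vf_v(u)^2\le3/n$. The chain rule and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ yield

$$\frac1n\sum_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{24\Delta^2}{n}\,\mathbb E_0Z.\tag{8}$$

If $\mathbb E_0Z\ge n/(48\Delta^2)$, the regret in environment $0$ is at least $\delta n/(48\Delta^2)\ge\delta\Delta T/48$.

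Otherwise the right side of (8) is at most $\frac12$. Pinsker's and Jensen's inequalities give

$$\frac1n\sum_v\mathbb E_v\frac{|\{t:i_t=v\}|}{T}\le\frac1n+\frac12\le\frac7{12}.$$

Some environment $v$ then has regret at least $5\Delta T/48$. In both cases the regret is at least $c\Delta T$, which proves the bound on $\mathcal R$.

For reward feedback, take $n=K$ good items and no bad items, with $\Delta=\min\{\Delta_0,\sqrt{n/(48T)}\}$. Inequality (8) holds with $T$ in place of $\mathbb E_0Z$, so the second case applies. ∎

### B.4 Proof of Theorem 4.2

Without features, expected regret $O((K\log K)^{1/3}T^{2/3})$ is attainable for Borda regret (Saha et al., 2021), and $O(\sqrt{KT})$ for reward feedback (Audibert and Bubeck, 2009). Regret never exceeds $2T$. This gives the upper bounds.

For the lower bounds we estimate $E_l$. Let $\mathsf T_j$ be the Chebyshev polynomials, and let $a_j$ be the Chebyshev coefficients of $x\mapsto\mu(Sx)$ on $[-1,1]$. By orthogonality, $|a_j|\le2E_l$ for $j>l$. We use the odd index $j\in\{l+1,l+2\}$.

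For the logistic link, the partial fraction expansion of $\tanh$ gives

$$\mu(Sx)-\frac12=\frac2S\sum_{i\ge0}\frac{x}{x^2+b_i^2},\qquad b_i=\frac{(2i+1)\pi}{S}.$$

Each term has the expansion

$$\frac{x}{x^2+b^2}=\frac{2}{\sqrt{1+b^2}}\sum_{j\text{ odd}}(-1)^{(j-1)/2}\big(b+\sqrt{1+b^2}\big)^{-j}\,\mathsf T_j(x).$$

All contributions to $a_j$ have the same sign. Keeping only $i=0$ shows that $E_l\ge D^{-l}$ for all $l\ge1$, with $D$ depending only on $S$. Apply Theorem 4.1 with $h=2$ and $k=\lceil\log_2K\rceil$.

For the probit link, put $s=S^2/4$. The derivative of $\mu(Sx)$ is a positive multiple of

$$e^{-s\mathsf T_2(x)}=I_0(s)+2\sum_{i\ge1}(-1)^iI_i(s)\,\mathsf T_{2i}(x),$$

where the modified Bessel functions satisfy $I_i(s)\ge(s/2)^i/i!$. Integrating gives $|a_{2i+1}|=c\,(I_i(s)+I_{i+1}(s))/(2i+1)$. Hence $E_l\ge(c/l)^{l/2}$. Apply Theorem 4.1 with the same $h$ and $k$, and with $D=C\sqrt k$. ∎

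### B.5 Proof of Theorem A.1

Use the items of Appendix B.3 with $\Delta=\Delta_0$. Replace the first case in the law of $\theta_t$ by $-e_1$, taken with probability $\Delta/(2\psi(1))\le\frac12$.

The advantage of good item $u$ over a bad item is now $\Delta(f_v(u)-\frac12)$. It lies in $[\Delta/4,\Delta]$ for $u=v$, and is at most $-\Delta/4$ otherwise. Items of the same type still tie.

Let $q$ be a $(\Delta/100)$-von Neumann winner. Testing it against $v$ shows that it gives the bad items mass at most $0.04$. Testing it against a bad item shows that it gives the other good items mass at most $4q(v)+0.04$. Hence $q(v)\ge1/6$.

A successful algorithm therefore has $\mathbb E_vq(v)\ge1/9$ for every $v$. After $T$ comparisons, the calculation in (8) and Pinsker's inequality give

$$\frac1n\sum_v\mathbb E_vq(v)\le\frac1n+\sqrt{\frac{12\Delta^2T}{n}}.$$

So $T=\Omega(n)=\Omega(K)$. ∎

## C Omitted Proofs in Section 5

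### C.1 Proof of Theorem 5.1

Write $f_t(x)=\psi(\langle x,\theta_t\rangle)$. We prove a slightly more general statement, which also covers repeated comparisons.

**Lemma C.1.** *Suppose that exploring at $x$ in round $t$ returns $Y_t$ with mean $y_t(x)$ and $|Y_t|\le W$, where $W\ge1$. Suppose that, uniformly on $\mathcal X$, the function $y_t$ is within $\zeta$ of a linear function of $\Phi$ and within $\zeta'$ of $f_t$. Then Algorithm 1, suitably tuned, has expected regret at most*

$$C\Big[(W^2n\Lambda)^{1/3}T^{2/3}+(\sqrt n\,\zeta+\zeta'+\alpha)T\Big].$$

*Proof.* Set $\gamma=(W^2n\Lambda/T)^{1/3}$ and $\lambda=\gamma^2/(W^2n)$. If $\gamma>1$ the bound is trivial, so assume $\gamma\le1$. Let $\mathbb E_t$ denote expectation given the past. By (3),

$$\lambda|\hat f_t(x)|\le\frac{\lambda Wn}{\gamma}\le1,\qquad\mathbb E_t\hat f_t(x)^2\le\frac{W^2n}{\gamma}.$$

The mean of the estimate is

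$$\mathbb E_t\hat f_t(x)=\sum_{x'}\pi(x')\,\Phi(x)^\top V^{-1}\Phi(x')\,y_t(x').$$

This operation reproduces linear functions of $\Phi$. By Cauchy–Schwarz and (3), it increases the supremum norm by a factor of at most $\sqrt n$. Hence

$$|\mathbb E_t\hat f_t(x)-f_t(x)|\le(1+\sqrt n)\zeta+\zeta'.\tag{9}$$

Fix $\mathbf m\in\mathcal M$. The Pythagorean inequality for relative entropy, together with $e^a\le1+a+a^2$ for $|a|\le1$, gives

$$\mathrm{KL}(\mathbf m\|\mathbf m_{t+1})\le\mathrm{KL}(\mathbf m\|\mathbf m_t)-\lambda\langle\mathbf m-\mathbf m_t,\hat f_t\rangle+\lambda^2\langle\mathbf m_t,\hat f_t^2\rangle.$$

It also gives $\mathrm{KL}(\mathbf m\|\mathbf m_1)\le\Lambda$. Summing over $t$ and taking expectations,

$$\mathbb E\sum_{t=1}^T\langle\mathbf m-\mathbf m_t,\hat f_t\rangle\le\frac\Lambda\lambda+\frac{\lambda W^2nT}{\gamma}=2\gamma T.\tag{10}$$

Rounding the features gives $|B_t(i)-\frac12-\langle\mathbf m^{(i)},f_t\rangle|\le L\alpha$. Exploration adds at most $4\gamma T$ to the regret of always sampling from $q_t$. Take $\mathbf m=\mathbf m^{(i^*)}$ for the best item $i^*$, and combine (9) and (10). The argument for reward feedback is identical. ∎

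For Theorem 5.1, take $W=1$, $y_t=f_t$ and $\zeta'=0$. A degree-$k$ polynomial in $\langle x,\theta_t\rangle$ is linear in the monomials, so $\zeta=E_k$. Every function on $\mathcal X$ is linear in the one-hot map, so in that case $\zeta=0$. ∎

### C.2 Proof of Theorem 5.2 and Corollary 5.3

Since $E_1>0$, we have $k(D)\ge2$ for all large $D$.

**Lower bound.** Take $h=D=\lfloor d^{1/15}\rfloor$, $k=k(D)-1$ and $K=D^k\ge N(D)^{1/2}$. By the definition of $k(D)$, we have $E_l\ge D^{-l}$ for $l\le k$. The dimension required by Theorem 4.1 is at most $CD^{14}\log^6D$, which is at most $d$ for large $d$. The regret is therefore at least $cT$ for all $T\le K$. Take $\varepsilon_0=c/2$.

**Upper bound.** Take $T=N(d)^2$, and let $\alpha$ be a small constant multiple of $\varepsilon$. If $k=k(d)<d$, use monomials of degree at most $k$. Then

$$n\le(d+1)^k\le eN(d),\qquad\sqrt n\,E_k\le\sqrt e\,d^{-k/2}\to0.$$

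If $k(d)=d$, use the one-hot map, for which $n\le(3/\alpha)^d\le N(d)$ when $d$ is large. In both cases $N(d)\ge d^2$ gives $n\Lambda/T\le e\log(3/\alpha)/d\to0$. Theorem 5.1 then bounds the regret by $\varepsilon T$.

**The corollary.** If $\mu$ is a polynomial, $k(D)$ is bounded. Otherwise every $E_k$ is positive, so $k(D)\to\infty$. This proves part 1.

By Theorem 5.2, $T_\varepsilon(d)=\exp(d^{\Theta(1)})$ exactly when $k(D)\ge D^c$ for some $c>0$ and all large $D$. By the definition of $k(D)$, this is equivalent to the condition in part 2.

In part 3, $k(D)=\Theta(\log^pD)$, and both sides of Theorem 5.2 equal $\exp(\Theta(\log^{p+1}d))$. ∎

### C.3 Proof of Theorem A.2

Constants here may depend on $\varepsilon$. Choose a polynomial $p$ of constant degree $k$ with $|p-\psi|\le\varepsilon'$ on $[-1,1]$, where $\varepsilon'$ is a small multiple of $\varepsilon$.

The function $p\circ\mu^{-1}$ is analytic near the interval $\mu([-1,1])$. By Bernstein's approximation theorem (see Natanson, 1964), there is a polynomial $P$ of degree $Q$ with $|P\circ\mu-p|\le Ce^{-cQ}$. Since $P$ is bounded on a fixed interval, the absolute values of its coefficients sum to at most $C^Q$.

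Form $Y_t$ by replacing the $j$-th power in $P$ with the product of the first $j$ observed outcomes. Then $|Y_t|\le C^Q$, and $Y_t$ has mean $P(\mu(\langle x_t,\theta_t\rangle))$. Lemma C.1 applies with

$$n=\binom{d+k}{k},\qquad W=C^Q,\qquad\zeta=Ce^{-cQ},\qquad\zeta'=\varepsilon'+\zeta,\qquad\alpha=\varepsilon'.$$

Some $Q=O(\log d)$ makes $\sqrt n\,\zeta\le\varepsilon'$. Then $W^2n\Lambda=d^{O(1)}$, and the claim follows. ∎

## References

- Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Bubeck, S., Cesa-Bianchi, N. and Kakade, S. (2012). Towards minimax policies for online linear optimization with bandit feedback. *COLT*.
- Chen, X., Han, Y. and Wang, Y. (2021). Adversarial combinatorial bandits with general non-linear reward functions. *ICML*; arXiv:2101.01301.
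- Dong, S., Ma, T. and Van Roy, B. (2019). On the performance of Thompson sampling on logistic bandits. *COLT*.
- Du, S., Kakade, S., Wang, R. and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Dudík, M., Hofmann, K., Schapire, R., Slivkins, A. and Zoghi, M. (2015). Contextual dueling bandits. *COLT*.
- Filippi, S., Cappé, O., Garivier, A. and Szepesvári, C. (2010). Parametric bandits: the generalized linear case. *NeurIPS*.
- Foster, D., Rakhlin, A., Sekhari, A. and Sridharan, K. (2022). On the complexity of adversarial decision making. *NeurIPS*; arXiv:2206.13063.
- Iwazaki, S. (2026). Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
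- Natanson, I. P. (1964). *Constructive Function Theory, Vol. I*. Ungar.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Saha, A., Koren, T. and Mansour, Y. (2021). Adversarial dueling bandits. *ICML*.
- Siththaranjan, A., Laidlaw, C. and Hadfield-Menell, D. (2024). Distributional preference learning: understanding and accounting for hidden context in RLHF. *ICLR*.
- Wu, Y., Jin, T., Di, Q., Lou, H., Farnoud, F. and Gu, Q. (2023). Borda regret minimization for generalized linear dueling bandits. arXiv:2303.08816.
- Zhang, Y.-J., Qiu, H., Scarlett, J. and Jamieson, K. (2026). Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585.
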